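# A SHORT PROOF THAT THE MINIMUM VALUE STATE PROBLEM IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minimum Value State (MVS) problem asks for a state that minimizes the value head of a given ReLU actor-critic network. Velasquez et al. proved that it is **NP-hard**. We give a shorter proof, valid for both binary states and states in the unit cube. It reduces from Maximum Independent Set, using one hidden layer with one ReLU per vertex, no biases, and weights in $\{-1,0,1\}$. At every state, the active neurons of this network form an independent set. The proof therefore needs no penalty term, no gadget to force binary inputs, and no convexity or rounding argument. Combined with known hardness results for independent sets, the construction also gives hardness of approximation, and hardness for convolutional networks with a single fixed $3\times3$ filter on boards of unbounded size.

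***Index Terms***— Actor-Critic, Minimum Value State, ReLU Networks, NP-Hardness, Independent Set

## 1. INTRODUCTION

The value head of an actor-critic network estimates the reward that an agent can expect from a state. Velasquez, Alkhouri, Bissey, Barak, and Atia [1] use states of low estimated value as starting positions for training. They call the search for a state of lowest value the Minimum Value State (MVS) problem. Their main theorem, that MVS is **NP-hard**, motivates their use of integer linear programming.

When states range over $[0,1]^n$, a hardness proof must show that fractional states do no better than the discrete solutions being encoded. The proofs compared below spend a separate step on this, either penalizing fractional states or rounding them. We remove that step by reading the discrete solution from the set of active neurons, which is discrete at every state.

This paper makes three contributions. First, we prove the theorem of [1] by a two-step argument that treats binary and continuous states together. Second, we show that the minimizers of our network are exactly the indicator vectors of maximum independent sets, and we deduce hardness of approximation. Third, we carry the argument over to convolutional networks with one filter. The main proof uses only the **NP**-hardness of Maximum Independent Set [2].

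### 1.1. Related Work

The reduction in [1], whose network also appears in [3], rewards vertices and penalizes edges, and then analyzes the balance between the two at fractional states. As printed, its converse direction concludes that every edge has one endpoint of value 1 and one of value 0, which is impossible in a triangle. We do not rely on that argument.

Hardness proofs for neural network verification also apply to MVS. This line of work begins with Katz et al. [4]. Sälzer and Lange [5] repaired that reduction and gave a version with one hidden layer, which Nguyen [6] streamlined. The shortest earlier proof we know that covers the unit cube is recorded by Soltanalian [7, Remark 5] and is closely related to a construction of Froese, Grillo, and Skutella [8]. It writes $\sum_{\{i,j\}\in E}|s_i-s_j|$ with two ReLUs per edge and identifies its values at binary states with cut sizes. It then uses convexity to round a fractional state one coordinate at a time. For binary inputs alone, there is also a reduction from Partition [9], whose weights encode the Partition numbers.

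| Proof | Reduction from | Hidden ReLUs | Extra step for fractional states |
|---|---|---|---|
| [1] | Independent Set | $n+m$ | analysis of edge penalties |
| [5] | 3-SAT | $2n+m$ | gadget forcing binary inputs |
| [6] | 3-SAT | $n+m+1$ | gadget forcing binary inputs |
| [7] | Max-Cut | $2m$ | convexity and repeated rounding |
| This paper | Independent Set | $n$ | none |

**Table 1**: Single-output reductions on $[0,1]^n$. Here $n$ counts vertices or variables, and $m$ counts edges or clauses.

Our ingredients have precedents. The closest construction is that of Jordan and Dimakis [10], to whom we owe the idea of one ReLU per vertex that detects whether the vertex is selected and its neighbors are not. They place these neurons after a clipping layer and analyze gradients, in order to prove hardness of estimating Lipschitz constants. On binary states, our objective agrees, up to sign and complementation of variables, with a polynomial formulation of the independence number studied by Abello et al. [11]. The fact that the strict local maxima of a vertex labeling form an independent set is classical, and underlies Luby's algorithm [12]. Our contribution is to observe that this fact alone handles all states of the bias-free network (1) below. We have not found this proof in the literature.

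## 2. THE HARDNESS OF FINDING A MINIMUM VALUE STATE

Graphs are finite, undirected, and have no loops. We write $N(i)$ for the set of neighbors of vertex $i$.

**Definition 2.1** (Maximum Independent Set)**.** A set of vertices is *independent* if it contains no two adjacent vertices. The Maximum Independent Set (MIS) problem asks for an independent set of the largest size, $\alpha(G)$, in a given graph $G$.

MIS is **NP-hard**, being the clique problem in the complement graph [2].

**Definition 2.2** (Minimum Value State [1])**.** An instance of MVS is a ReLU actor-critic network with rational parameters $\theta$ and value head $v_\theta:S\to\mathbb R$. A solution is a state $s\in S$ at which $v_\theta$ is smallest.

As in the proof in [1], inputs are normalized to $[0,1]$. For each input dimension $n$, we fix any state space with
$$\{0,1\}^n\subseteq S\subseteq[0,1]^n .$$
Algorithms return states as rational vectors. The policy head plays no role and may be taken to be constant.

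**Theorem 2.3.** *For every such choice of state spaces, MVS is* **NP-hard**. *This holds even for networks with one hidden layer of $n$ ReLUs, a linear value head, no biases, and all weights in $\{-1,0,1\}$.*

*Proof.* Given a graph $G$ on the vertices $1,\dots,n$, build in polynomial time the network
$$r_i(s)=\max\Big(0,\;s_i-\sum_{j\in N(i)}s_j\Big),\qquad v_\theta(s)=-\sum_{i=1}^n r_i(s).\tag{1}$$
We show that $G$ has an independent set of size at least $k$ if and only if some state has value at most $-k$.

($\implies$) Let $s$ be the indicator vector of an independent set $I$. Then $r_i(s)=1$ for every $i\in I$, so $v_\theta(s)\le-|I|$.

($\impliedby$) For any state $s$, let $A(s)=\{i: r_i(s)>0\}$. Since the entries of $s$ are nonnegative, $i\in A(s)$ implies $s_i>s_j$ for every neighbor $j$ of $i$. Two adjacent entries cannot each exceed the other, so $A(s)$ is independent. Since each $r_i(s)\le1$, we have $|A(s)|\ge-v_\theta(s)$.

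Hence the minimum value is $-\alpha(G)$, and any minimizer $s$ yields the maximum independent set $A(s)$. □

For example, the path $1-2-3$ gives
$$v_\theta(s)=-\max(0,s_1-s_2)-\max(0,s_2-s_1-s_3)-\max(0,s_3-s_2).$$
At the fractional state $(0.9,0.3,0.5)$, the hidden layer outputs $(0.6,0,0.2)$, and the active set $\{1,3\}$ is independent. The minimum value $-2$ is attained at $(1,0,1)$.

**Remark 2.4** (Other value heads and state spaces)**.** Passing the output of (1) through a strictly increasing function, such as $\tanh$ or a sigmoid, leaves the minimizers unchanged. So does a ReLU output unit with bias $n$, because $n-\sum_i r_i(s)\ge0$. The theorem therefore covers these value heads too.

For a larger state space containing $\{0,1\}^n$, such as $\mathbb Z^n$ or $\mathbb R^n$, first apply $t\mapsto\max(0,t)-\max(0,t-1)$ to each input. This map takes values in $[0,1]$ and fixes 0 and 1. Hardness follows, at the cost of one more hidden layer with biases.

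## 3. CONSEQUENCES OF THE CONSTRUCTION

Theorem 2.3 does not depend on this section. We retain its assumption on $S$ and use a linear value head throughout.

**Describing the Minimizers:** The proof never needed minimizers to be binary, but it implies that they are.

**Corollary 3.1.** *The minimizers of (1) are exactly the indicator vectors of the maximum independent sets of $G$.*

*Proof.* These vectors are minimizers by the forward direction above. Conversely, let $s$ be a minimizer. Then $A(s)$ is a maximum independent set, and its $\alpha(G)$ neurons, each at most 1, sum to $\alpha(G)$. Thus $r_i(s)=1$ for all $i\in A(s)$, which forces $s_i=1$ and $s_j=0$ for all $j\in N(i)$. By maximality, every vertex outside $A(s)$ has a neighbor in $A(s)$. Hence $s$ is the indicator vector of $A(s)$. □

**Approximating the Minimum:** Zuckerman [13] proved that, for every fixed $\varepsilon\in(0,1)$, approximating maximum clique within a factor $n^{1-\varepsilon}$ is **NP-hard**. Taking complements gives the same statement for MIS.

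**Corollary 3.2.** *Fix $\varepsilon\in(0,1)$. Unless* **P** $=$ **NP**, *no polynomial-time algorithm finds, for every network of the form (1), a state $s$ with*
$$v_\theta(s)\le n^{-(1-\varepsilon)}\min_{s'\in S}v_\theta(s').$$

*Proof.* Such a state gives an independent set of size $|A(s)|\ge-v_\theta(s)\ge\alpha(G)/n^{1-\varepsilon}$. □

The exponent is optimal for this family, since a standard basis vector has value $-1$ and the minimum is at least $-n$. For general one-hidden-layer networks, hardness within every multiplicative factor is known [14]. Corollary 3.2 concerns the much narrower family (1), whose value functions are concave.

**Using a Single Convolution:** The integer program in [1] is designed for convolutional networks acting on game boards. Call two distinct cells of a square grid adjacent if they share a side or a corner. Ebadi et al. [15, main text and supplementary materials] show that MIS is **NP-hard** on the graphs induced by finite sets $U$ of cells under this adjacency.

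**Corollary 3.3.** *With the board dimensions as part of the input, MVS is* **NP-hard** *for networks consisting of one zero-padded, stride-one convolution with the fixed filter*
$$\begin{pmatrix}-1&-1&-1\\-1&1&-1\\-1&-1&-1\end{pmatrix},$$
*followed by ReLU activations and a linear value head with weights in $\{-1,0\}$.*

*Proof.* Given $U$, shrink each run of empty rows or columns to a single one. This preserves adjacency in $U$ and fits $U$ on a board with at most $2|U|$ rows and columns. The convolution and activations compute the neurons $r_i$ of (1) for the graph of the whole board. Set $v_\theta(s)=-\sum_{i\in U}r_i(s)$.

As before, the indicator vector of an independent set $I\subseteq U$ has value at most $-|I|$. Also as before, for every state $s$, the set $A(s)\cap U$ is independent and has size at least $-v_\theta(s)$. A minimizer therefore yields a maximum independent subset of $U$. □

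Every binary board is an admissible state in this corollary. We make no claim about state spaces restricted by the rules of a particular game.

## 4. CONCLUSION

We have reproved the **NP**-hardness of MVS, for binary and continuous states alike, from one observation: if each neuron subtracts its neighbors' nonnegative inputs from its own, then no two adjacent neurons can be active together. The activation pattern is thus a feasible solution of the MIS instance at every state. The same observation transfers known hardness results for approximate and grid instances of MIS to the networks of Section 3.
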